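\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{\Alph{alem}}
\newcommand{\bC}{\mathbf{C}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bM}{\mathbf{M}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bY}{\mathbf{Y}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Input Bias and Ambiguous Learning in the Oja Model with Crosstalk}
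\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the averaged Oja rule with isotropic crosstalk, for $n$ inputs whose cross-covariances have a common magnitude. R\u{a}dulescu proved that if these covariances are all negative, then distinct variances (``full bias'') force a simple leading eigenvalue, and hence a single learned direction. We determine how far this extends to other signs. The guarantee holds exactly when the negative covariances form a disjoint union of cliques. Over all sign patterns, the largest multiplicity of the leading eigenvalue under full bias is $(3/4+o(1))n$. For each $\eta>0$ and large $n$, we construct finely tuned, diagonally dominant examples in which multiplicity at least $(3/4-\eta)n$ persists over a fraction of the crosstalk range that depends only on $\eta$. If up to $n^\alpha$ inputs may share a variance, with $0\le\alpha<1/2$, the multiplicity is at most $\big(\frac{3-2\alpha}{4-4\alpha}+o(1)\big)n$, and this is sharp for an infinite sequence of exponents $\alpha$. Both the bounds and the examples are arithmetic in nature.
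\end{abstract}

\section{Introduction}

In this paper, we ask how much of the outcome of Hebbian learning can be left undetermined by the input statistics. We use the model of R\u{a}dulescu~\cite{R}, in which part of each synaptic update leaks to the other synapses. In the cases analyzed there, a continuum of attracting equilibria appears only when some inputs have equal variances. This raises three questions. For which patterns of correlation do unequal variances guarantee a single learned direction? When the guarantee fails, how large can the set of outcomes be? How does the answer change when some of the variances coincide?

We first recall the model and the earlier results (Section~\ref{model}). Section~\ref{classes} starts from a 3-dimensional example and answers the first question in every dimension. Section~\ref{high} contains the main result, an asymptotically sharp answer to the second question, and gives bounds for the third. Section~\ref{disc} interprets the results and states their limitations. The longer proofs are in the two appendices.

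\subsection{The Oja model with crosstalk}
\label{model}

A linear neuron with weights $\bw\in\mathbb{R}^n$, $n\ge2$, receives inputs with covariance matrix $\bC$. With crosstalk, the averaged form of Oja's rule~\cite{Oja,RCA} is
\begin{equation}\label{oja}
\frac{d\bw}{dt}=\gamma\,[\bE\bC\bw-(\bw^T\bC\bw)\bw],
\qquad \bE=(1-n\epsilon)\bI+\epsilon\bM .
\end{equation}
Here $\gamma>0$, the vector $\one$ has all entries equal to one, $\bM=\one\one^T$, and $\epsilon\in[0,1/n)$ is the transmission error. Following~\cite{R}, we take
\begin{equation}\label{cov}
\bC=\begin{bmatrix}
v+\delta_1&\pm c&\cdots&\pm c\\
\pm c&v+\delta_2&\cdots&\pm c\\
\vdots&&\ddots&\vdots\\
\pm c&\pm c&\cdots&v+\delta_n
\end{bmatrix},\qquad c>0 .
\end{equation}
We call a symmetric positive definite matrix of this form \emph{admissible}. It is \emph{diagonally dominant} if every variance exceeds $(n-1)c$. It has \emph{ties of size at most $k$} if no variance occurs more than $k$ times, and it is \emph{fully biased} if its variances are distinct.

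The matrix $\bE\bC$ is diagonalizable, with positive eigenvalues. Suppose that its leading eigenvalue $\xi$ has multiplicity $m$. Then almost every trajectory converges to a point of the ellipsoid
\[
\{\bw:\ \bE\bC\bw=\xi\bw,\ \ \bw^T\bC\bw=\xi\}
\]
(see Appendix 1). For $m=1$, the neuron learns one direction. For $m>1$, the outcome has $m-1$ degrees of freedom, which are set by the initial weights. So $m$ measures the ambiguity of learning.

The dependence on $\epsilon$ follows from a standard rank-one argument (compare~\cite{Golub}), which we give in Appendix 1. We write $\mathbf{A}\succeq\bB$ when $\mathbf{A}-\bB$ is positive semidefinite.

\begin{lem}\label{cross}
Let $\bC$ be symmetric positive definite, with leading eigenvalue $\lambda$ and leading eigenspace $U$. Put $s=1-n\epsilon$.
\begin{enumerate}
\item[(a)] For every $\xi$, \ $\dim\ker(\bE\bC-\xi\bI)\le1+\dim\ker(\bC-(\xi/s)\bI)$.
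\item[(b)] If $U$ is not orthogonal to $\one$, the leading eigenvalue of $\bE\bC$ is simple for $0<\epsilon<1/n$.
\item[(c)] If $U\perp\one$, the critical error $\epsilon^*=\max\{\epsilon:\lambda\bI-\bC\succeq\lambda\epsilon\bM\}$ lies in $(0,1/n)$. The leading eigenspace of $\bE\bC$ equals $U$ for $\epsilon<\epsilon^*$, has dimension $\dim U+1$ at $\epsilon=\epsilon^*$, and is a line orthogonal to $U$ for $\epsilon>\epsilon^*$.
\end{enumerate}
\end{lem}

The first study of the model~\cite{RCA} treated positively correlated inputs, for which learning degrades smoothly with the error. For two negatively correlated inputs, R\u{a}dulescu and Adams~\cite{RA} showed that the eigenvalues cross only if the variances are equal. In dimension $n$, with all cross-covariances negative, R\u{a}dulescu proved that full bias makes every eigenvalue of $\bE\bC$ simple~\cite[Proposition 3.1]{R}. She also showed that if exactly $k\ge2$ inputs share the largest variance, the leading multiplicity for small errors is $k-1$~\cite[Proposition 3.2]{R}. Her simulations in dimension three indicated that full bias separates the leading eigenvalues for all signs. She expected mixed signs in higher dimensions to produce behavior intermediate between the all-positive and all-negative cases.

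As a matrix question, ours concerns the rank of a matrix with off-diagonal entries $\pm1$. With a constant diagonal, this is the setting of equiangular lines~\cite{LS,dC} and of Bukh's work on matrices with few distinct entries~\cite{Bukh}. With an unrestricted diagonal, it is a case of the minimum rank problem of factor analysis~\cite{Albert,Shapiro}. Gerzon's argument for equiangular lines (see~\cite{LS}) adapts to distinct diagonal entries, but it only bounds the leading multiplicity by $n-\Omega(\sqrt n)$. We know of no earlier bound of the form $(1-\Omega(1))n$.

\section{Classes of inputs protected by full bias}
\label{classes}

\subsection{A crossing with three fully biased inputs}

Take $v=1$ and $c=0.2$, as in the simulations of~\cite{R}, and let
\begin{equation}\label{three}
\bC=\begin{bmatrix}1.8&-0.2&-0.2\\-0.2&1.6&0.2\\-0.2&0.2&1\end{bmatrix}.
\end{equation}
At $\epsilon=0.1$, the eigenvalues of $\bE\bC$ are $1.4$, $1.4$ and $0.68$. The leading eigenspace is spanned by $(-3,2,1)^T$ and $(1,0,0)^T$. So the separation observed numerically in~\cite{R} has exceptions. This example belongs to a family in which the multiplicity grows linearly with $n$.

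\begin{prop}\label{pairs}
For $n=2h+1$, there is a fully biased, diagonally dominant admissible matrix whose leading eigenspace has dimension $h$ and is orthogonal to $\one$.
\end{prop}

\begin{proof}
We vary the diagonal in the classical construction of equiangular lines at angle $\arccos(1/3)$~\cite{LS}. Choose $0<a_1<\dots<a_h<2$, and put
\[
\bB_j=\begin{bmatrix}a_j&-2\\-2&4/a_j\end{bmatrix},\qquad
\bB=\diag(0,\bB_1,\dots,\bB_h),\qquad \bG=\bM+\bB .
\]
Then $\bG$ has off-diagonal entries $\pm1$ and distinct diagonal entries. The matrix $\bB$ is positive semidefinite. Its kernel has dimension $h+1$ and contains $\be_1$. Hence $\bG\succeq0$, and $\ker\bG=\ker\bB\cap\one^\perp$ has dimension $h$. Take $\bC=\lambda\bI-c\bG$ with $\lambda$ large.
\end{proof}

In this family $\epsilon^*=c/\lambda$. The matrix~\eqref{three} is the case $h=1$, $a_1=1$, $\lambda=2$.

\subsection{Input sign patterns}

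The \emph{negative graph} of a sign pattern joins two inputs when their covariance is negative. We call the pattern \emph{protected} if $\bE\bC$ has a simple leading eigenvalue for every fully biased admissible $\bC$ with that pattern and every $\epsilon\in[0,1/n)$.

\begin{thm}\label{class}
A sign pattern is protected if and only if its negative graph is a disjoint union of cliques (single vertices allowed). Every other pattern has a fully biased, diagonally dominant admissible matrix to which Lemma~\ref{cross}(c) applies.
\end{thm}

\begin{proof}
Suppose that the negative graph is a disjoint union of cliques. Then $\bC'=\bC-c\bM$ is block diagonal. Each block has the form $\mathbf{D}-2c\bM$, where $\mathbf{D}$ is diagonal with distinct entries and $\bM$ has the size of the block. Let $\lambda'$ be the leading eigenvalue of $\bC'$, with a unit eigenvector $\bu$ supported on one block.

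If $\one^T\bu=0$, then $\bu$ is an eigenvector of $\mathbf{D}$. It then has a single nonzero coordinate, which contradicts $\one^T\bu=0$. Hence $\lambda\ge\bu^T\bC\bu=\lambda'+c(\one^T\bu)^2>\lambda'$. A nonzero vector in $U\cap\one^\perp$ would be an eigenvector of $\bC'$ with eigenvalue $\lambda$, so there is none. Thus $U$ is a line not orthogonal to $\one$, and Lemma~\ref{cross}(b) applies.

Any other graph contains an induced path on three vertices. Let $\bS$ be the matrix of signs, with zero diagonal, labeled so that $S_{12}=S_{13}=-1$ and $S_{23}=1$. For $x\in[5/2,4]$ and large $\Lambda$, put
\[
\bG(x)=\diag\Big(\frac3x,\ \frac{x+1}2,\ x+2,\ \Lambda+4,\dots,\Lambda+n\Big)-\bS .
\]
The diagonal entries are distinct. The upper left $3\times3$ block $\bG_0(x)$ annihilates $(-x,2,1)^T$ and has a positive definite leading $2\times2$ block. So it is positive semidefinite of rank two, and its nonzero eigenvalues are bounded below uniformly in $x$. Let $\bu_0(x)$ be the unit vector along $(-x,2,1,0,\dots,0)^T$.

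Testing on $\bu_0(x)$ shows that the least eigenvalue of $\bG(x)$ is at most $0$. Let $\bu=(\bu',\bu'')$, with $\bu'\in\mathbb{R}^3$, be any unit eigenvector for it. Since $\|\bS\|\le n$,
\[
0\ge\bu'^T\bG_0(x)\bu'-2n\|\bu''\|+(\Lambda-n)\|\bu''\|^2 .
\]
Hence $\|\bu''\|\le2n/(\Lambda-n)$ and $\bu'^T\bG_0(x)\bu'\le4n^2/(\Lambda-n)$. For large $\Lambda$, every such $\bu$ is therefore close to $\pm\bu_0(x)$, uniformly in $x$. In particular, the least eigenvalue is simple, and its unit eigenvector near $\bu_0(x)$ is continuous in $x$. The coordinate sum of this vector is positive at $x=5/2$ and negative at $x=4$, so it vanishes at some $x$. For that $x$, take $\bC=\mu\bI-c\bG(x)$ with $\mu$ large.
\end{proof}

In dimension three, full bias thus protects the classes with zero, one or three negative covariances, and it fails for the class with two. In dimension $n$, the protected patterns correspond to partitions of the inputs. They number at most $n^n$, out of $2^{n(n-1)/2}$ patterns.

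\section{Maximal ambiguity in higher dimensions}
\label{high}

We now allow all sign patterns and ask for the largest multiplicity. We state the results here and outline the mechanism. The proofs are in Appendix 2. Logarithms are natural.

\medskip
\noindent{\bf Fully biased case.} Proposition~\ref{pairs} gives multiplicity about $n/2$. The correct constant is $3/4$.

\begin{thm}\label{main}
\leavevmode
\begin{enumerate}
\item[(a)] For every fully biased admissible $\bC$ and every $\epsilon\in[0,1/n)$, each eigenvalue of $\bE\bC$ has multiplicity at most
\[
\frac{3n}{4}+\frac{3n}{\log n}+1 .
\]
\item[(b)] For every $\eta\in(0,1/2)$ there is $\tau>0$ with the following property. For all sufficiently large $n$, some fully biased, diagonally dominant admissible $\bC$ has a leading eigenspace $U$ with
\[
\dim U\ge\Big(\frac34-\eta\Big)n,\qquad U\perp\one,\qquad \epsilon^*\ge\frac{\tau}{n}.
\]
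\end{enumerate}
\end{thm}

For the inputs in (b), the attracting equilibria fill the sphere $\{\bw\in U:\|\bw\|^2=1-n\epsilon\}$ whenever $0\le\epsilon<\epsilon^*$. This covers at least a fraction $\tau$ of the error range, independently of $n$. Beyond $\epsilon^*$, the neuron learns a single direction, which is orthogonal to all of $U$.

The upper bound has an arithmetic cause. Let $\lambda$ be an eigenvalue of $\bC$ with multiplicity $m>n/2$. Then at least $2m-n$ of the numbers $(\lambda-C_{ii})/c$ are rational, and the product of their denominators divides a nonzero determinant of size at most $n^{(n-m)/2}$. Roughly, these numbers have size at most $\sqrt n$, so they need denominators of order $n^{1/4}$ to be distinct. This leads to $(2m-n)/4\lesssim(n-m)/2$, that is, $m\lesssim3n/4$.

The construction starts from four primes $p_1,\dots,p_4$ of size near $n^{1/4}$. The four numbers $\sqrt{p_1p_2p_3p_4}/p_i$ have integer pairwise products, while their squares have different denominators. So four inputs with distinct variances can share one dimension. We reduce the large integer products to $\pm1$ using sign vectors on the lines of a projective plane, at a small cost in rank. Used directly, this scheme falls just short of $n$ distinct variances. One further coordinate, shared by many quadruples, supplies the missing factor.

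The result also has a geometric form.

\begin{cor}\label{geom}
The largest number of vectors in $\mathbb{R}^d$ with distinct lengths and all pairwise inner products $\pm1$ is $(4+o(1))d$.
\end{cor}

Vectors with these inner products and a common length greater than one span equiangular lines. Their largest number is of order $d^2$~\cite{LS,dC}.

\medskip
\noindent{\bf Partial loss of bias.} For $0\le\alpha<1/2$, put
\[
\kappa(\alpha)=\frac{4-4\alpha}{1-2\alpha}.
\]
This function increases from $\kappa(0)=4$ to infinity.

\begin{thm}\label{ties}
Fix $\alpha\in[0,1/2)$ and let $\kappa=\kappa(\alpha)$.
\begin{enumerate}
\item[(a)] If $\bC$ is admissible with ties of size at most $n^\alpha$, then for every $\epsilon\in[0,1/n)$ each eigenvalue of $\bE\bC$ has multiplicity at most
\[
\Big(1-\frac1\kappa\Big)n+\frac{3n}{\log n}+1 .
\]
\item[(b)] For every $\eta\in(0,1/2)$ there is $\tau>0$ with the following property. For all sufficiently large $n$, some diagonally dominant admissible $\bC$ with ties of size at most $n^\alpha$ has a leading eigenspace $U$ with
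\[
\dim U\ge\Big(1-\frac1{\lfloor\kappa\rfloor}-\eta\Big)n,\qquad U\perp\one,\qquad\epsilon^*\ge\frac\tau n .
\]
\end{enumerate}
\end{thm}

Theorem~\ref{main} is the case $\alpha=0$. The two bounds match whenever $\kappa$ is an integer:
\[
\begin{array}{l|cccccc}
\text{exponent }\alpha&0&1/6&1/4&3/10&\cdots&(\kappa-4)/(2\kappa-4)\\ \hline
\text{limit of the largest }m/n&3/4&4/5&5/6&6/7&\cdots&1-1/\kappa
\end{array}
\]
It follows that $\alpha=1/2$ is a threshold. With ties of size at most $n^\alpha$, for fixed $\alpha$, the leading multiplicity can be $(1-o(1))n$ if and only if $\alpha\ge1/2$. In the all-negative pattern, the same multiplicity requires almost all the variances to be equal.

\section{Discussion}
\label{disc}

We have determined how far the simplicity of the leading eigenvalue in~\cite{R} extends beyond all-negative inputs. It survives precisely for the patterns of Theorem~\ref{class}. For arbitrary patterns, full bias guarantees only that the outcome lies in a subspace of codimension about $n/4$, and this guarantee is asymptotically the best possible. In the worst case, then, mixed signs are not intermediate between the two uniform patterns. Under full bias both uniform patterns give multiplicity one, while mixed patterns can leave three quarters of the weight space neutral. The ``stable ambiguity'' found in~\cite{R} does not require any two inputs to have the same statistics.

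We kept the simplifying assumptions of~\cite{R}: averaged dynamics, isotropic crosstalk and a common magnitude for the cross-covariances. The last is essential to our upper bound, which uses the integrality of the ratios $C_{ij}/c$ for $i\ne j$.

Our examples describe the worst case. Like exact equality of variances, they require fine tuning, since for a fixed sign pattern almost all variances give $\bC$ a simple spectrum. The examples of Theorem~\ref{main} also need very large $n$, and their biases are $O(c\sqrt n)$, against variances near $2cn$. We do not propose them as cortical input statistics. They mark the limit of what can be deduced from distinct variances alone.

One gap remains. When $\kappa(\alpha)$ is not an integer, the constants in the two parts of Theorem~\ref{ties} differ, by less than $1/20$. We do not know the correct constant for those exponents.

\section*{Appendix 1}

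The matrix $\bE$ is positive definite, so $\bE\bC$ is similar to the positive definite matrix $\bE^{1/2}\bC\bE^{1/2}$. Differentiation shows that the solution of~\eqref{oja} is
\[
\bw(t)=\bx(t)\Big(1+2\gamma\int_0^t\bx(t')^T\bC\bx(t')\,dt'\Big)^{-1/2},
\qquad \bx(t)=e^{\gamma t\bE\bC}\bw(0).
\]
Expand $\bw(0)$ along the eigenspaces of $\bE\bC$, and let $\bu$ be its component for the leading eigenvalue $\xi$. If $\bu\ne0$, then $e^{-\gamma\xi t}\bx(t)\to\bu$, so $\bw(t)\to\bu\sqrt{\xi/(\bu^T\bC\bu)}$. This is the convergence stated in Section~\ref{model}.

\begin{proof}[Proof of Lemma~\ref{cross}]
Since $\bM^2=n\bM$, we have $\bE^{-1}=(\bI-\epsilon\bM)/s$. Therefore
\begin{equation}\label{pencil}
\bE^{-1}(\xi\bI-\bE\bC)=\frac\xi s\,\bI-\bC-\frac{\xi\epsilon}{s}\,\bM .
\end{equation}
As $\bM$ has rank one, (a) follows.

Put $\bP=\lambda\bI-\bC$ and $\bP_\epsilon=\bP-\lambda\epsilon\bM$. By~\eqref{pencil},
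\[
\ker(s\lambda\bI-\bE\bC)=\ker\bP_\epsilon,\qquad
s\lambda\bI-\bE^{1/2}\bC\bE^{1/2}=\bE^{1/2}\bP_\epsilon\bE^{1/2}.
\]
By Sylvester's law of inertia, the number of eigenvalues of $\bE\bC$ above $s\lambda$, counted with multiplicity, equals the number of negative eigenvalues of $\bP_\epsilon$. This number is at most one, because $\bP\succeq0$. If $\epsilon>0$ and some $\bu\in U$ has $\one^T\bu\ne0$, then $\bu^T\bP_\epsilon\bu<0$, so the number is exactly one. This proves (b).

If $U\perp\one$, write $\one=\bP^{1/2}\bz$ with $\bz\in U^\perp$. Then
\[
\bP_\epsilon=\bP^{1/2}(\bI-\lambda\epsilon\,\bz\bz^T)\bP^{1/2},
\]
so $\epsilon^*=1/(\lambda\|\bz\|^2)>0$. The matrix $\bP_\epsilon$ vanishes on $U$. On $U^\perp$ it is positive definite for $\epsilon<\epsilon^*$, is positive semidefinite with nullity one at $\epsilon^*$, and has one negative eigenvalue for $\epsilon>\epsilon^*$. Also $\one^T\bP_{1/n}\one=-\one^T\bC\one<0$, so $\epsilon^*<1/n$. Finally, each $\bu\in U$ satisfies $\bu^T\bE\bC=s\lambda\bu^T$. It is therefore orthogonal to any eigenvector of $\bE\bC$ with eigenvalue above $s\lambda$. This proves (c).
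\end{proof}

\section*{Appendix 2}

\subsection*{The upper bound}

We start from a largest nonsingular submatrix that avoids the diagonal. This device goes back to Albert~\cite{Albert}.

\begin{alem}\label{rank}
Let $\bG$ be a real $n\times n$ matrix with off-diagonal entries $\pm1$, in which no diagonal value occurs more than $k$ times. If its nullity $m$ exceeds $n/2$, then
\begin{equation}\label{ineq}
(2m-n)\log\frac{2m-n}{9k\sqrt n}\le(n-m)\log n .
\end{equation}
\end{alem}

\begin{proof}
Write $\bG=\bS+\diag(d_1,\dots,d_n)$, where $\bS$ has zero diagonal. Let $\bS[R,T]$ denote the submatrix with rows $R$ and columns $T$. Choose disjoint sets $R,T$ of the largest common size $r$ for which $\Delta=\det\bS[R,T]\ne0$. This is also a minor of $\bG$, so $r\le n-m$. Let $N$ consist of the other $n-2r$ indices, and form the Schur complement
\[
\mathbf{Z}=\bS[N,N]-\bS[N,T]\,\bS[R,T]^{-1}\,\bS[R,N].
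\]
For distinct $i,j\in N$, we have $\Delta Z_{ij}=\pm\det\bS[R\cup\{i\},T\cup\{j\}]$, which vanishes by the maximality of $r$. Hence $\mathbf{Z}$ is diagonal.

The corresponding Schur complement in $\bG[R\cup N,T\cup N]$ is $\diag(d_i+Z_{ii})_{i\in N}$. Let $N_0=\{i\in N:d_i=-Z_{ii}\}$ and $\nu=|N_0|$. Then $n-m\ge r+(n-2r-\nu)$, and so
\begin{equation}\label{nu}
\nu\ge m-r\ge2m-n .
\end{equation}

For every $W\subseteq N_0$, Schur's determinant formula gives
\begin{equation}\label{minor}
\Delta\prod_{i\in W}d_i=\pm\det\bS[R\cup W,\,T\cup W].
\end{equation}
The right side is an integer. By Hadamard's inequality, its absolute value is at most $n^{(r+|W|)/2}$. In particular, each $d_i$ with $i\in N_0$ is rational. Write $d_i=a_i/b_i$ in lowest terms, with $b_i\ge1$.

For a prime $p$, apply~\eqref{minor} to $W=\{i\in N_0:p\mid b_i\}$. None of the corresponding $a_i$ is divisible by $p$, so the full power of $p$ in $\prod_{i\in N_0}b_i$ divides $\Delta$. Hence $\prod_{i\in N_0}b_i\le|\Delta|$. Now put
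\[
h_i=\max\{b_i,\ |a_i|/\sqrt n\}=b_i\max\{1,\ |d_i|/\sqrt n\},
\]
and apply~\eqref{minor} to $W=\{i\in N_0:|d_i|>\sqrt n\}$. We obtain
\begin{equation}\label{height}
\prod_{i\in N_0}h_i\le|\Delta|\prod_{i\in W}\frac{|d_i|}{\sqrt n}\le n^{r/2}.
\end{equation}

For $X\ge1$, at most $X(2X\sqrt n+1)\le3X^2\sqrt n$ fractions $a/b$ have $1\le b\le X$ and $|a|\le X\sqrt n$. Each occurs at most $k$ times on the diagonal. So the square of the $j$th smallest $h_i$ is at least $j/(3k\sqrt n)$. Using $\nu!\ge(\nu/3)^\nu$ and~\eqref{height}, we get
\[
\Big(\frac{\nu}{9k\sqrt n}\Big)^{\nu}\le\prod_{i\in N_0}h_i^2\le n^r\le n^{n-m}.
\]
If $2m-n\le9k\sqrt n$, then~\eqref{ineq} is trivial. Otherwise it follows from this inequality and~\eqref{nu}, since $x\log(x/(9k\sqrt n))$ increases for $x\ge9k\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{main}(a) and~\ref{ties}(a)]
Let $\bG$ be as in Lemma~\ref{rank}, with $k\le n^\alpha$ and any nullity $m$. We claim that
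\begin{equation}\label{null}
m\le\Big(1-\frac1\kappa\Big)n+\frac{3n}{\log n}.
\end{equation}
Since $\kappa\ge4$, we may assume that $m\ge3n/4$, so that $2m-n\ge n/2$. As $1/2-\alpha=1/(\kappa-2)$, inequality~\eqref{ineq} gives
\[
(2m-n)\Big(\frac{\log n}{\kappa-2}-\log18\Big)\le(n-m)\log n .
\]
Using $2m-n\le n$ and $\log18<3$, we obtain $\kappa m-(\kappa-1)n\le3(\kappa-2)n/\log n$. This implies~\eqref{null}.

For an eigenvalue $\xi$ of $\bE\bC$, apply~\eqref{null} to $\bG=(\bC-(\xi/s)\bI)/c$, and use Lemma~\ref{cross}(a).
\end{proof}

\subsection*{Blocks with distinct diagonal entries}

\begin{alem}\label{blocks}
Fix integers $\kappa\ge4$ and $L\ge1$, and put $K=\kappa L$ and $\beta=(\kappa+1/L)/(\kappa-2)$. There is a constant $A$ such that, for every sufficiently large integer $H$, there is a family of at least $H^\beta$ positive semidefinite $K\times K$ matrices with these properties:
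\begin{enumerate}
\item[(i)] each matrix has rank at most $L+2$;
\item[(ii)] all entries lie in $[0,AH]$, and the off-diagonal entries are integers;
\item[(iii)] no diagonal value occurs twice, within one matrix or across the family.
\end{enumerate}
\end{alem}

\begin{proof}
Let $\ell_1<\dots<\ell_L$ be the first $L$ odd primes. Let $g_j$ be the largest power of $\ell_j$ not exceeding $H^{1/L}$, and put $g=g_1\cdots g_L$. Then
\[
g_j>H^{1/L}/\ell_L,\qquad g\le H .
\]
Put $X=H^{(1+1/L)/(\kappa-2)}$. We take $H$ so large that $X>\ell_L$ and every $g_j>1$. By the prime number theorem, for large $H$ the interval $(X,2X]$ contains $K$ disjoint sets of primes $\mathcal{P}_{ji}$, for $1\le j\le L$ and $1\le i\le\kappa$, of a common size $N\ge X/(2K\log X)$.

\medskip
\noindent\emph{One matrix.} Choose $p_{ji}\in\mathcal{P}_{ji}$ and $\theta\in\{1,\dots,H\}$, and put $P_j=\prod_ip_{ji}$. Both $P_j$ and $g/g_j$ are prime to $\ell_j$. So there is a unique $u_j\in\{1,\dots,\ell_j-1\}$ with $u_jP_j+g/g_j\equiv0\pmod{\ell_j}$. By Hensel's lemma, a residue congruent to $1$ modulo the odd prime $\ell_j$ is a square modulo $g_j$. Hence there is a least positive integer $\rho_j$ with
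\begin{equation}\label{cong}
u_jP_j+(g/g_j)\rho_j^2\equiv0\pmod{g_j}.
\end{equation}
Define integers $0\le b_{ji}<g_j$ by $p_{ji}b_{ji}\equiv\rho_j\pmod{g_j}$. Let $\bY$ be the Gram matrix of the $K$ vectors
\[
\by_{ji}=\frac{1}{p_{ji}}\sqrt{\frac{u_jP_j}{g_j}}\;\be_j
+\frac{b_{ji}\sqrt g}{g_j}\;\be_{L+1}+\sqrt\theta\;\be_{L+2}\ \in\ \mathbb{R}^{L+2}.
\]
It is positive semidefinite and satisfies (i).

For $j\ne j'$, the inner product
\[
\langle\by_{ji},\by_{j'i'}\rangle=b_{ji}b_{j'i'}\,\frac{g}{g_jg_{j'}}+\theta
\]
is an integer in $[0,2H]$. For equal first indices,
\begin{equation}\label{same}
\langle\by_{ji},\by_{ji'}\rangle
=\frac1{g_j}\Big[\frac{u_jP_j}{p_{ji}p_{ji'}}+\frac g{g_j}\,b_{ji}b_{ji'}\Big]+\theta .
\end{equation}
If $i\ne i'$, the bracket is an integer. Multiplying it by $p_{ji}p_{ji'}$, which is a unit modulo $g_j$, gives the left side of~\eqref{cong} modulo $g_j$. So $g_j$ divides the bracket, and~\eqref{same} is an integer. Whether or not $i=i'$, we have
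\[
P_j/(p_{ji}p_{ji'})\le2^\kappa X^{\kappa-2}=2^\kappa H^{1+1/L}.
\]
Thus (ii) holds with $A=2^\kappa\ell_L^2+2$.

\medskip
\noindent\emph{The diagonal.} Let $d=\|\by_{ji}\|^2$ and $p=p_{ji}$. By~\eqref{same}, $g_jpd$ is an integer, and
\begin{equation}\label{res}
g_jpd\equiv u_j\prod_{i'\ne i}p_{ji'}\not\equiv0\pmod p .
\end{equation}
So $p$ is the unique prime above $\ell_L$ that divides the denominator of $d$. In particular, the diagonal entries of $\bY$ are distinct.

Now choose the $p_{ji}$ and $\theta$ independently and uniformly. We claim that for each pair $(j,i)$ and each real number $d$,
\begin{equation}\label{prob}
\Pr\big(\|\by_{ji}\|^2=d\big)\le\frac{\ell_L}{N^2H}.
\end{equation}
Fix $i'\ne i$, and condition on all the primes other than $p_{ji}$ and $p_{ji'}$. The value $d$ allows at most one value $p$ of $p_{ji}$. For each of the fewer than $\ell_L$ possible values of $u_j$, congruence~\eqref{res} determines $p_{ji'}$ modulo $p$. Since $p>X$, this leaves at most one choice of $p_{ji'}$ in $(X,2X]$. Once all the primes are fixed, at most one $\theta$ gives the value $d$. This proves~\eqref{prob}.

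\medskip
\noindent\emph{The family.} Suppose that fewer than $H^\beta$ matrices have been chosen. By~\eqref{prob}, a new random matrix repeats one of their diagonal values with probability at most
\[
\frac{K^2\ell_LH^\beta}{N^2H}=O\Big(H^{-1/(L(\kappa-2))}\log^2H\Big),
\]
where we used $X^2H=H^{(\kappa+2/L)/(\kappa-2)}$. For large $H$ this is less than one, so the family can be extended while keeping (iii).
\end{proof}

\subsection*{Assembling the covariance matrix}

We cancel the large off-diagonal entries of the blocks using sign vectors with prescribed inner products.

\begin{alem}\label{signs}
Let $Q>0$ and $a_{ij}$, for $0\le i<j\le K$, be integer multiples of $2^{K+1}$, with $\sum|a_{ij}|\le Q$. Then there are $\bx_0,\dots,\bx_K\in\{\pm1\}^{Q+1}$ such that $\bx_0=\one$ and $\langle\bx_i,\bx_j\rangle=a_{ij}+1$ for $i<j$.
\end{alem}

\begin{proof}
Form a matrix in which each $\sigma=(\sigma_0,\dots,\sigma_K)\in\{\pm1\}^{K+1}$ occurs as a column exactly
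\[
2^{-K-1}\Big(Q+\sum_{i<j}a_{ij}\sigma_i\sigma_j\Big)
\]
times. These numbers are nonnegative integers. The functions $1$ and $\sigma_i\sigma_j$ are pairwise orthogonal on $\{\pm1\}^{K+1}$. So there are $Q$ columns, and rows $i$ and $j$ have inner product $a_{ij}$. Multiply each column by its entry $\sigma_0$, and append a column of ones. The rows are the required vectors.
\end{proof}

We place these vectors on supports that meet in exactly one point. This idea comes from the Steiner construction of equiangular lines~\cite{GS,FMT}, where the sign vectors are rows of a Hadamard matrix.

\begin{proof}[Proof of Theorems~\ref{main}(b) and~\ref{ties}(b)]
Lowering $\alpha$ until $\kappa(\alpha)$ reaches its integer part only strengthens the condition on ties. So we may assume that $\kappa\ge4$ is an integer and that $\alpha=(\kappa-4)/(2\kappa-4)$. Put
\[
L=\lceil7/(\kappa\eta)\rceil,\qquad K=\kappa L,\qquad D=2^{K+1},
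\]
and let $F$ be the power of two with $2K\le F<4K$. These numbers do not depend on $n$, which we take sufficiently large throughout. Put
\[
B=\lceil n/K\rceil,\qquad H=\lfloor\sqrt n/\log n\rfloor,\qquad k=\lfloor n^\alpha\rfloor .
\]
Let $Q$ be the least power of two with $KQ^2\ge n$. Then $B\le Q^2<4n/K$ and $H=o(Q)$.

\medskip
\noindent\emph{The blocks.} We have $\alpha+\beta/2=1+1/(L(2\kappa-4))>1$, so $kH^\beta\ge B$. We can therefore list matrices $\bY_1,\dots,\bY_B$ from the family of Lemma~\ref{blocks}, using each at most $k$ times.

\medskip
\noindent\emph{The sign vectors.} For each $b\le B$, apply Lemma~\ref{signs} with
\[
a_{0i}=Q/F\quad(1\le i\le K),\qquad a_{ij}=-D\,(\bY_b)_{ij}\quad(1\le i<j\le K).
\]
These numbers and $Q$ are multiples of $D$. The sum of the absolute values of the $a_{ij}$ is at most $Q/2+K^2DAH\le Q$, so the lemma applies.

The projective plane over the field with $Q$ elements has $Q^2+Q+1$ points and equally many lines. Each line has $Q+1$ points, and two distinct lines meet in exactly one point. Assign a different line to each $b$. Write the vectors $\bx_1,\dots,\bx_K$ obtained for $b$ on the points of its line, and extend them by zero. This gives vectors $\bx_{bi}\in\mathbb{R}^{Q^2+Q+1}$.

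\medskip
\noindent\emph{The matrix $\bG$.} Add the block diagonal matrix $D\diag(\bY_1,\dots,\bY_B)$ to the Gram matrix of all the $\bx_{bi}$. Let $\bG$ be any $n\times n$ principal submatrix of the sum. It is positive semidefinite, and its entries are as follows.
\begin{itemize}
\item Between different blocks the entry is $\pm1$, since the two supports share exactly one point.
\item Off the diagonal within block $b$, it is $1-D(\bY_b)_{ij}+D(\bY_b)_{ij}=1$.
\item On the diagonal it is $Q+1+D(\bY_b)_{ii}\le n$, and no value occurs more than $k$ times.
\end{itemize}
Moreover,
\begin{equation}\label{rk}
\rank\bG\le Q^2+Q+1+B(L+2)\le\frac n\kappa+\frac{6n}K+O(\sqrt n)\le\Big(\frac1\kappa+\eta\Big)n .
\end{equation}

\medskip
\noindent\emph{The critical error.} Every $\bx_{bi}$ has coordinate sum $Q/F+1$. Let $\bz\in\mathbb{R}^{Q^2+Q+1}$ have all coordinates equal to $F/(Q+F)$. Then $\langle\bz,\bx_{bi}\rangle=1$ and $\|\bz\|\le F$. For $\bw\in\mathbb{R}^n$, indexed by the retained pairs $(b,i)$, the Cauchy--Schwarz inequality gives
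\[
(\one^T\bw)^2=\Big\langle\bz,\sum w_{bi}\bx_{bi}\Big\rangle^2
\le F^2\Big\|\sum w_{bi}\bx_{bi}\Big\|^2\le F^2\,\bw^T\bG\bw .
\]
Thus $\bG\succeq\bM/F^2$, and in particular $\ker\bG\perp\one$.

Finally, put $\bC=c\,(2n\bI-\bG)$. Its off-diagonal entries are $\pm c$, and its variances are at least $cn$. So it is diagonally dominant and admissible, with ties of size at most $k$. Its leading eigenvalue is $\lambda=2cn$, with eigenspace $U=\ker\bG$. By~\eqref{rk}, $\dim U\ge(1-1/\kappa-\eta)n$. Since $\lambda\bI-\bC=c\bG\succeq c\bM/F^2$,
\[
\epsilon^*\ge\frac{1}{2F^2n}\ge\frac{1}{32K^2n}.
\]
So we may take $\tau=1/(32K^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{geom}]
The Gram matrix of $n$ such vectors has nullity at least $n-d$. By~\eqref{null} with $\alpha=0$, we have $d\ge n/4-3n/\log n$, so $n\le(4+o(1))d$. Conversely, fix $\eta\in(0,1/2)$ and let $n=\lfloor d/(1/4+\eta)\rfloor$. For large $d$, the matrix $\bG$ constructed above with $\kappa=4$ is positive semidefinite of rank at most $d$. It is therefore the Gram matrix of $n$ vectors of the required kind in $\mathbb{R}^d$.
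\end{proof}

\end{document}
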